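# Local SGD Trains Overparameterized Neural Networks in Polylogarithmically Many Rounds, However the Inputs Are Split

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD is used because local steps are expected to replace communication. For heterogeneous clients, existing guarantees on deep ReLU networks show no such saving, and for general convex objectives lower bounds rule it out. We prove that on wide deep ReLU networks the saving is exponential. Fix the input dimension $d$ and the number of clients. Suppose the pooled inputs have a density bounded above and below, and the clients share a regression function of bounded tangent-kernel norm. Then, for every split of the inputs, plain Local SGD with a decaying step size reaches excess risk $\epsilon$ in polynomial time with $O(\log^3(1/\epsilon))$ rounds, or $O(\log(1/\epsilon))$ rounds for even $d$. Minibatch SGD needs $\Omega(1/\epsilon)$ rounds at any batch size. A second theorem is dimension-free and covers smooth convex losses. It bounds the number of rounds by the complexity of predicting a sample's client from its input, and a converse shows that this complexity is unavoidable.

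## 1 Introduction

In federated learning, $K$ clients train one model without pooling their data. The standard method is Local SGD, or FedAvg [1]. In each of $R$ rounds, every client takes $\tau$ stochastic gradient steps on its own data, and a server averages the results. The purpose of a large $\tau$ is to make $R$ small.

Deng, Kamani and Mahdavi [2] showed that this method optimizes overparameterized deep ReLU networks on heterogeneous data in polynomial time. Their step size is proportional to $1/\tau$, so a round of $\tau$ local steps is guaranteed only the progress of one synchronized step. For general objectives this cannot be improved. Even for convex quadratics with a common minimizer, the worst-case error of Local SGD is of order at least $1/R$, whatever $\tau$ is [3]. Minibatch SGD already attains that rate. Yet local steps work well on neural networks with very dissimilar clients [4]. We therefore ask: *do ReLU networks have a property that lets local steps replace communication when the clients are not similar at all?*

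**Contributions.** We answer this question for wide networks with $L\ge2$ hidden layers, all of them trained.

- **Arbitrary splits (Theorem 1).** If the pooled input distribution is regular, polylogarithmically many rounds suffice. The bound and the step sizes are the same for every split. Supports may be disjoint, touching or finely interlaced.
- **Arbitrary dimension (Theorem 2).** We measure heterogeneity by the squared norm $\Gamma$ of a predictor of the client from the input. For the squared loss, $\mathrm{poly}(L)\,\Gamma\log T$ rounds recover, up to logarithms, the rate of SGD synchronized at all $T$ steps, including its linear speedup in $K$.
- **Lower bounds (Theorem 3).** Minibatch SGD needs exponentially more rounds. For even $d$, the exponent of the local work in Theorem 1 is optimal up to an additive 3. For clients with disjoint data, the dependence on $\Gamma$ is necessary on every instance.

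Both upper bounds exploit the non-smoothness of ReLU. It makes the tangent-kernel space a Sobolev space that is closed under multiplication, so models fitted on different regions can be patched together.

**Notations.** We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $d\ge2$, and $\operatorname{avg}_i=\frac1K\sum_{i=1}^K$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\|\cdot\|_2$ refers to the uniform probability measure. The symbols $c,C,\lesssim,\asymp$ denote or hide constants whose dependence is stated where they are used.

## 2 Related Work

**Local SGD.** Convex analyses obtain a benefit from local steps when the clients' gradients or Hessians are close [5, 6, 7]. Without such an assumption, interpolation gives the rate $1/R$ [8], which is tight [3]. Control variates save a square root of the condition number [9]. For separable logistic regression, local steps give polynomial savings [10]. Long local runs on overparameterized linear models act as parallel projections [11], and the role of step-size decay for quadratics is studied in [12]. In kernel regression, one round suffices for identically distributed clients [13]. Su, Xu and Yang [14] allow heterogeneous inputs, but their bounds improve with $\tau$ only while the step size is $O(1/\tau)$.

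**Convergence Theory of Neural Networks.** Wide networks follow their neural tangent kernel [15, 16, 17]. The ReLU kernel generates the same function space as the Laplace kernel [18, 19]. Our Lemma 1 is a version of this fact with coefficient bounds polynomial in the depth.

**Local SGD on Neural Networks.** Besides [2], convergence to zero training loss is proved in [20, 21], again with step sizes that shrink with $\tau$. Bao, Crawshaw and Liu [22] prove a benefit of local steps for two-layer networks in a specific signal-plus-noise model. We know of no earlier polylogarithmic round bound that is uniform over splits.

**Borrowed Ideas.** Gluing local solutions is the basic device of domain decomposition [23]. Weighting predictors by density ratios is the combining rule of [24]. Our last-iterate arguments adapt [25] and the moving comparator of [26]. The zero-crossing estimate in Lemma 3 is in the spirit of [27].

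## 3 Problem Setup

Client $i$ draws inputs from a distribution $\mu_i$ on $\mathbb S$. The pooled distribution is $\mu=\operatorname{avg}_i\mu_i$, and $w_i=d\mu_i/d\mu$, so that $\operatorname{avg}_i w_i=1$. The label $y\in[-1,1]$ has the same conditional law given $x$ on all clients. This includes any finite training set with distinct inputs and arbitrary labels, as in [2], by taking empirical measures.

The loss $\ell(t,y)\ge0$ is convex and 1-smooth in $t$, with $\ell(0,y)\le1$. Examples are the squared loss $\frac12(t-y)^2$ and the logistic loss. Let $\mathcal L_i$ be the risk on client $i$, and let $\mathcal E_i$ be its excess over the Bayes risk. Put $\mathcal L=\operatorname{avg}_i\mathcal L_i$ and $\mathcal E=\operatorname{avg}_i\mathcal E_i=\mathcal L-\mathcal L^*$. For the squared loss, $\mathcal E(f)=\frac12\|f-f^*\|_\mu^2$, where $f^*(x)=\mathbb E[y\mid x]$.

**Deep ReLU network.** Let $\sigma(t)=\max(t,0)$ and
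$$F(\mathbf W,x)=v^\top\sigma(\mathbf W_L\cdots\sigma(\mathbf W_1x)),$$
with $L\ge2$ hidden layers of width $m$. As in [2], the initial weights are independent $\mathcal N(0,2/m)$ variables, and $v\sim\mathcal N(0,I)$ is fixed. We center the output and train $f_{\mathbf W}=F(\mathbf W,\cdot)-F(\mathbf W(0),\cdot)$.

Define
$$\kappa_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad \kappa_1(t)=\tfrac1\pi+\int_0^t\kappa_0,$$
and set $F_0(t)=t$, $F_l=\kappa_1\circ F_{l-1}$ and $D_l=\kappa_0\circ F_{l-1}$. The normalized tangent kernel is $k(\langle x,x'\rangle)$, where
$$k=\frac1L\sum_{l=1}^LF_{l-1}D_l\cdots D_L .$$
Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$ and features $k_x$. Since $k(1)=1$, we have $|f(x)|\le\|f\|$.

**Algorithm description.** In round $r=0,\dots,R-1$, each client starts from the server's weights and takes $\tau$ single-sample SGD steps of size $2\eta_r/(mL)$. The server then averages the weights. We put $T=\tau R$ and measure the final network by
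$$\mathrm{err}=\mathbb E\min\{1,\mathcal E(f_{\mathbf W})\}.$$
The truncation handles rare bad initializations.

*Kernel Local SGD* is the same procedure in $\mathcal H$. It starts at $f_0=0$ and uses the step $f\leftarrow f-\eta_r\ell'(f(x),y)k_x$. Its server iterates are denoted $f_r$.

## 4 Main Results

The first result restricts only the pooled distribution.

**Assumption 1.** The density of $\mu$ with respect to the uniform distribution lies in $[1/\alpha,\alpha]$.

**Theorem 1 (Arbitrary splits).** *There is $C=C(d,K,L,\alpha)$ with the following property. For every $\epsilon\in(0,1/2)$ there are step sizes, a synchronization gap $\tau\le C\epsilon^{-(d+2)}$, and a number of rounds*
$$R\le\begin{cases}C\log(1/\epsilon)&\text{if $d$ is even,}\\ C\log^3(1/\epsilon)&\text{if $d$ is odd,}\end{cases}$$
*such that Local SGD with the squared loss and width $m\ge\epsilon^{-C}$ has $\mathrm{err}\le\epsilon$. This holds for all $\mu_1,\dots,\mu_K$ satisfying Assumption 1 and all $f^*$ with $\|f^*\|\le1$.*

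**Corollary 1 (Adversarially split samples).** *Draw $Kn$ independent points from $\mu$, with $n\ge\epsilon^{-C}$, and label them by $f^*$. Let an adversary inspect them and give $n$ points to each client. Then Theorem 1 holds for Local SGD on these training sets, with the error measured under $\mu$.*

The constants in Theorem 1 grow quickly with $d$. The next result needs no density assumption, and $d$ enters only through the width.

**Definition 1.** Functions $\chi_1,\dots,\chi_K\in\mathcal H$ form a *$(\Gamma,\delta)$-gate* if
$$\operatorname{avg}_i\|\chi_i-w_i\|_\mu^2\le\delta,\qquad \|\operatorname{avg}_ic_i\chi_i\|^2\le\Gamma\operatorname{avg}_ic_i^2\quad\text{for all }c\in\mathbb R^K.$$

The probability that an input $x$ came from client $i$ is $w_i(x)/K$, so a gate is a predictor of the client. The algorithm never computes it.

**Theorem 2 (Dimension-free bound).** *There are an absolute constant $C$ and a number $1\le A_L\le L^C$ such that the following holds. Let $\nu=4/K$ for the squared loss and $\nu=3\log(e\tau)$ for any other loss. Suppose a $(\Gamma,\delta)$-gate exists, with $\Gamma\ge1$, and that $T\ge2$ and*
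$$R\ge3A_L\Gamma\log T .$$
*Take $\eta_r=\eta(1-R^{-1}\log T)^r$, where $\eta\le1/2$ and $\eta(\nu+\delta\tau)\le1/2$. If $\xi\in(0,1)$ and $m\ge(dLKT/\xi)^C$, then for every $u\in\mathcal H$,*
$$\mathrm{err}\le12\Big(\mathcal E(u)+\frac{\|u\|^2\log T}{\eta T}+2\nu\eta\mathcal L^*\Big)+\xi .$$

For the squared loss with $f^*\in\mathcal H$ and $\delta\le1/\tau$, tuning $\eta$ gives
$$\mathrm{err}\lesssim\frac{\|f^*\|^2\log T}{T}+\|f^*\|\sqrt{\frac{\mathcal L^*\log T}{KT}}+\xi. \tag{1}$$
Up to logarithms, this is the usual guarantee for SGD that communicates after every step.

Gates exist for all distributions and all $\delta>0$, because $\mathcal H$ contains the polynomials. Here are four explicit cases.

- Identical clients have the gate $\chi_i=1$, with $\Gamma\le2\pi L$ and $\delta=0$.
- If the supports are at pairwise distance at least $\gamma$, bump functions give $\Gamma=O_{d,L}(K\gamma^{-d})$ and $\delta=0$.
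- Suppose two clients have disjoint data, and a unit vector $a$ satisfies $\mathbb E_{\mu_i}(\langle a,x\rangle\mp\gamma)^2\le1/d$, with opposite signs for the two. Then $1\pm\langle a,x\rangle/\gamma$ is a gate with $\Gamma=L^{O(1)}\gamma^{-2}$ and $\delta=1/(d\gamma^2)$.
- For a finite training set with distinct inputs, let $\mathbf H$ be the kernel matrix and $\mathbf Z$ the 0/1 sample-by-client membership matrix. Interpolation gives $\delta=0$, and the best constant is $\Gamma_0=K\lambda_{\max}(\mathbf Z^\top\mathbf H^{-1}\mathbf Z)$.

Our lower bounds concern kernel Local SGD, which wide networks track uniformly by Lemma 2.

**Theorem 3 (Lower bounds).** *Consider the squared loss with noiseless labels and any deterministic step sizes $\eta_r\in[0,1]$. There is $c=c(d,L)>0$ such that the following hold.*

*(a) Let $\mu$ be uniform and $\tau=1$, with any batch size. Some $f^*$ with $\|f^*\|\le1$ has $\mathbb E\mathcal E(f_R)\ge c/R$.*

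*(b) Let $d$ be even, and let two clients be uniform on opposite hemispheres. Some $f^*$ with $\|f^*\|\le1$ has $\mathbb E\mathcal E(f_R)\ge c\,\tau^{-1/(d-1)}R^{-d}$.*

*(c) Let the $\mu_i$ be carried by disjoint sets $X_i$, and let $\tau$ be arbitrary. If $\mathbb E\mathcal E(f_R)\le\epsilon$ for each of the $K$ targets $\mathbf 1_{X_i}$, then a $(2\pi LR,\,2K^2\epsilon)$-gate exists.*

**Comparison to related bounds on Local SGD.** Theorem 1 and part (a) separate Local SGD from minibatch SGD exponentially, uniformly over splits. By part (b), polylogarithmic communication requires $\tau\ge\epsilon^{-(d-1)+o(1)}$ for even $d$. On general convex problems, the lower bound of [3] forces $R\gtrsim\sqrt{KT}$ for error $1/\sqrt{KT}$. When an exact gate exists, (1) needs only $O(\log T)$ rounds.

**Comparison to related work on ReLU networks.** For $\phi$-separated data with $n$ points per client, the Local SGD bound of [2] is $\tilde O(n^5\phi^{-2}\log(1/\epsilon))$ rounds. Their Local GD bound is stated without a factor depending on $n$. However, their proof requires $\eta\tau=O(1/m)$ in their scaling, and their recursion then gives a factor $n^2/\phi$.

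For any labels $\mathbf y$, Theorem 2 gives training loss $O(\mathbf y^\top\mathbf H^{-1}\mathbf y\,\log T/T)$ in $L^{O(1)}\Gamma_0\log T$ rounds. Part (c) shows that $\Omega(\Gamma_0/L)$ rounds are needed to fit all labelings to small enough error. So $\Gamma_0$ determines the round complexity of every training set, up to $\mathrm{poly}(L)\log T$.

## 5 Overview of Proof Techniques

### 5.1 Main Technique

We do not try to keep the local models close to their average. Instead we combine them, in the analysis only, into a function that is accurate on all clients and near the server's model.

**Patching.** The space $\mathcal H$ is the Sobolev space of order $d/2$. On an interval, a function of this smoothness cannot switch from one polynomial of degree below $d/2$ to another. Lemma 3 makes this quantitative. If the error agrees at each point with one of $K$ smooth functions, then most of its Sobolev energy lies at fine scales. The lemma does not refer to the sets on which the agreement holds, so it applies to every split.

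**Multiplication.** The Taylor coefficients of $k$ are of order $j^{-3/2}$. Hence $\mathcal H$ is an algebra, with a constant independent of $d$. By convexity, the mixture $\operatorname{avg}_iw_iz_i$ of the local models $z_i$ has risk at most their average local risk. The algebra property bounds its distance from their plain average.

### 5.2 Sketch of the Proof

**Step 1: Passing to the kernel.** Gradient steps and averaging are nonexpansive for the linearized model. Finite-width errors therefore accumulate only additively.

**Step 2: Progress at one step size.** After a few rounds, each client can fit its own data by a short move from the server's model. Patching or multiplication turns these moves into one short move that serves every client.

**Step 3: Decreasing the step size.** The server can make a shorter move with a smaller step size. After logarithmically many decreases, its own model is accurate.

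## 6 Discussion and Future Works

On wide ReLU networks, local steps can remove almost all communication even when the clients have no inputs in common. Three limitations remain.

**Feature learning.** Our networks stay in the kernel regime, and we have not optimized the polynomial width.

**Conflicting labels.** We assume a common conditional law of the labels. Clients that label the same inputs differently are not covered.

**Sharper constants.** Theorem 1 is a statement about fixed $d$ and $K$. We do not know its best dependence on them, or whether the extra logarithms for odd $d$ are needed.

## A Proof of Theorem 1

### A.1 Proof of Technical Lemmas

The first lemma describes $\mathcal H$. We write $f^{[q]}$ for the component of $f$ in the spherical harmonics of degree $q$.

**Lemma 1 (The kernel).** *For an absolute constant $C$, the Taylor coefficients of $k$ satisfy*
$$L^{-C}(j+1)^{-3/2}\le a_j\le L^{C}(j+1)^{-3/2}.$$
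*Consequently:*

*(i) $\|f\|^2\asymp\sum_q(q+1)^d\|f^{[q]}\|_2^2$, with constants depending on $d$ and $L$.*

*(ii) For some $1\le A_L\le L^{O(1)}$ and all $\chi_i,h_i\in\mathcal H$,*
$$\Big\|\sum_i\chi_ih_i\Big\|^2\le A_L\sum_{i,j}\langle\chi_i,\chi_j\rangle\langle h_i,h_j\rangle .$$

*(iii) $\|1\|^2\le2\pi L$ and $\|k_x-k_{x'}\|^2\le L^{O(1)}|x-x'|$.*

*Proof.* The functions $F_l$, $D_l$ and $F_l'=D_1\cdots D_l$ are probability generating functions. In particular $F_l'(1)=1$, so $F_l(t)\ge t$ on $[0,1]$ by convexity. For $v\in[0,1]$,
$$\tfrac{\sqrt2}{\pi}\sqrt v\le1-\kappa_0(1-v)\le\tfrac12\sqrt v. \tag{2}$$
Put $u_l=1-F_l(0)$. Integrating (2) gives $u_{l+1}=u_l(1-c_l\sqrt{u_l})$ with $c_l\in[0.3,1/3]$. Thus $u_l^{-1/2}$ increases by $\Theta(1)$ per layer, and $u_l\asymp(l+1)^{-2}$. By (2) again, $\prod_{l\le L}D_l(0)\ge L^{-O(1)}$.

*Lower bound.* Coefficientwise, $Lk$ dominates $tD_1D_2\prod_{l\ge3}D_l(0)$. The coefficients of $D_1=\kappa_0$ are of order $(j+1)^{-3/2}$ at $j=0$ and at odd $j$. The constant and linear coefficients of $D_2$ are positive absolute constants. This proves the bound for $j\ge1$. Also $a_0\ge F_{L-1}(0)D_L(0)/L\ge1/(2\pi L)$.

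*Upper bound.* Fix $l<L$ and put $F=F_l$. Then $\pi D_{l+1}'=F'U$, where
$$U=(1-F^2)^{-1/2}=\sum_Nb_NF^N,\qquad 0\le b_N\lesssim(N+1)^{-1/2}.$$
Let $Y_N$ be the random walk whose steps have generating function $F$. Once it reaches a site, it stays there for expected time $1/u_l$. By Markov's inequality, for $j\ge1$,
$$\sum_{N<2n}\mathbb P(Y_N=j)\le u_l^{-1}\mathbb P(Y_{2n}\ge j)\le u_l^{-1}\min(1,2n/j).$$
For $j=0$ the sum is at most $u_l^{-1}$. Summing over dyadic blocks of $N$ shows that the $j$th coefficient of $U$ is $O(L^2(j+1)^{-1/2})$.

By (2), $1-F'(t)\le L\sqrt{1-t}$. Taking $t=1-1/j$ shows that the coefficients of $F'$ of index at least $j$ sum to $O(Lj^{-1/2})$. Splitting the convolution at $j/2$, the $j$th coefficient of $F'U$ is $O(L^3(j+1)^{-1/2})$. Hence that of $D_{l+1}$ is $O(L^3(j+1)^{-3/2})$.

Now suppose $n$ generating functions have coefficients at most $b(j+1)^{-3/2}$. Their product has coefficients at most $n^{5/2}b(j+1)^{-3/2}$, because one of $n$ integers with sum $j$ is at least $j/n$. Apply this first to $F_l'$, which also bounds $F_l$, and then to each term of $k$.

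*Consequences.* A power series in $\langle x,x'\rangle$ with nonnegative coefficients is a positive semidefinite kernel. So $k$ is equivalent to the kernel $2-|x-x'|=2-\sqrt{2-2t}$. The eigenvalues of that kernel on harmonics of degree $q$ are of order $(q+1)^{-d}$; see [28], or expand in Fourier series when $d=2$. This gives (i).

The product bound shows that $A_Lk-k^2$ has nonnegative coefficients for some $A_L=L^{O(1)}$. Restriction to the diagonal is a contraction from $\mathcal H\otimes\mathcal H$ to the space with kernel $k^2$ [29]. This gives (ii).

Finally, $\|1\|^2\le1/a_0$, and $1-k(t)=\sum_ja_j(1-t^j)\le L^{O(1)}\sqrt{1-t}$. ∎

The next lemma removes the network from the analysis.

**Lemma 2 (Finite width).** *Let all $\eta_r\in[0,1]$, and let $m\ge(dLKT/\xi)^C$ for a suitable absolute constant $C$. Run both versions of Local SGD on the same samples. With probability at least $1-\xi$,*
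$$\sup_{x\in\mathbb S}|f_{\mathbf W}(x)-f_R(x)|\le\xi .$$

*Proof.* Use the parameter $\theta=\sqrt{mL/2}\,(\mathbf W-\mathbf W(0))$, in which the step size is $\eta_r$. We need two published estimates. Let $\omega\ge1$, let $\gamma,\delta_0\in(0,1/4)$, and let $m\ge(L\omega\log(1/\delta_0)/\gamma)^{C'}$. For fixed $x,x'\in\mathbb S$, with probability at least $1-\delta_0$,
$$\big|\langle\nabla f_{\theta=0}(x),\nabla f_{\theta=0}(x')\rangle-k(\langle x,x'\rangle)\big|\le\gamma,\qquad \sup_{|\theta|\le\omega}|\nabla f_\theta(x)-\nabla f_{\theta=0}(x)|\le\gamma. \tag{3}$$
The first is [17, Theorem 3.1], which is proved layer by layer. The second follows from the forward and backward perturbation bounds of [16], stated for this architecture in [2, Lemma 3].

Since $\ell'^2\le2\ell$, a kernel step increases $\|f\|^2$ by at most $2\ell(0,y)$. So all kernel iterates have norm at most $\sqrt{2T}$. Put $\omega=\sqrt{2T}+1$.

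Condition on the samples and add one test point, giving $N=KT+1$ inputs. Suppose (3) holds for all pairs of them. The two Gram matrices differ by at most $N\gamma$ in operator norm, so their square roots differ by at most $\sqrt{N\gamma}$. By polar decomposition, there are vectors $\psi_j$ in parameter space with Gram matrix $[k(\langle x_j,x_{j'}\rangle)]$ and
$$|\psi_j-\nabla f_{\theta=0}(x_j)|\le\sqrt{N\gamma}.$$

Local SGD on the linear model $\langle\theta,\psi_j\rangle$ reproduces the kernel iterates, and its steps are nonexpansive. On the ball $|\theta|\le\omega$, its predictions and stochastic gradients differ from the network's by $O(\omega\sqrt{N\gamma})$. By induction, the two runs stay within $O(T\omega\sqrt{N\gamma})$ of each other, and hence in the ball, provided this quantity is below 1. An inverse polynomial $\gamma$ makes the final predictions differ by at most $\xi/3$.

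With probability $1-e^{-\Omega(m)}$, all networks in the ball are $O(4^L\sqrt m)$-Lipschitz in $x$. The function $f_R$ is Hölder continuous by Lemma 1(iii). It therefore suffices to take a union bound over a net of test points of logarithmic cardinality $O(dL\log m)$. ∎

For each $x$, the conditional excess loss is nonnegative and 1-smooth, so its square root is $2^{-1/2}$-Lipschitz. Hence
$$\sqrt{\mathcal E(f)}\le\sqrt{\mathcal E(g)}+\|f-g\|_\mu/\sqrt2. \tag{4}$$
Applying Lemma 2 with $\xi/2$ now gives
$$\mathrm{err}\le2\,\mathbb E\mathcal E(f_R)+\xi. \tag{5}$$

We come to the main inequality. For $S\in[1,\infty]$, define
$$Q_S(e)=\sum_q\min\{S,(q+1)^d\}\,\|e^{[q]}\|_2^2 .$$
Put $\Lambda_S=1$ if $d$ is even and $\Lambda_S=\log^2(2S)$ if $d$ is odd.

**Lemma 3 (Patching).** *Let $e\in L^2(\mathbb S)$ and $g_1,\dots,g_K\in\mathcal H$. Using the uniform measure, put*
$$\rho=\int\min_i(e-g_i)^2,\qquad G=\sum_iQ_\infty(g_i).$$
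*For every $S\ge2$ and every power of two $B\ge2$,*
$$Q_S(e)\le\frac{C(d,K)}{B}\Big(Q_{B^dS}(e)+B^dS\rho+B^d\Lambda_SG\Big).$$

*Proof.* All constants depend only on $d$ and $K$.

**Step 1: Reduction to a circle.** For functions on $\mathbb R/\mathbb Z$, define
$$Q_S(e)=\sum_{j\in\mathbb Z}\min\{S,(|j|+1)^d\}|\hat e(j)|^2 .$$
Let $\gamma:\mathbb R/\mathbb Z\to\mathbb S$ be a uniformly random parametrized great circle. Let $Z_q$ be the Gegenbauer polynomial of $\mathbb S$ with $Z_q(1)=1$. The Funk–Hecke formula gives
$$\mathbb E\,e(\gamma(t))e(\gamma(0))=\sum_q\|e^{[q]}\|_2^2\,Z_q(\cos2\pi t).$$
The Fourier coefficients $\pi_q(j)$ of $Z_q(\cos2\pi t)$ form a probability distribution on $|j|\le q$. Its second moment is $Z_q'(1)=q(q+d-2)/(d-1)\ge q^2/d$. So it gives mass at least $1/(2d)$ to $|j|\ge q/\sqrt{2d}$.

Since $\mathbb E|\widehat{e\circ\gamma}(j)|^2=\sum_q\pi_q(j)\|e^{[q]}\|_2^2$, we obtain
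$$\mathbb E\,Q_S(e\circ\gamma)\asymp Q_S(e)\quad\text{uniformly in }S. \tag{6}$$
Also, $\rho$ is the mean of its analogue on $\gamma$. It suffices to prove the lemma on $\mathbb R/\mathbb Z$.

**Step 2: Local oscillation.** Put $p=\lceil d/2\rceil$. Let $\operatorname{osc}(J)$ be the squared $L^2(J)$ distance from $e$ to the polynomials of degree less than $p$. For dyadic $u\le1/8$, define
$$\Omega_u=u^{-d-1}\int_0^1\operatorname{osc}([x,x+u])\,dx .$$
The squared $L^2[0,1]$ distance from $t\mapsto\exp(\mathrm izt)$ to these polynomials is $\asymp\min(1,|z|^{2p})$. By Parseval's identity,
$$\Omega_u\asymp u^{-d}\sum_j\min(1,|uj|^{2p})|\hat e(j)|^2. \tag{7}$$
We will show that
$$\Omega_u\lesssim B^{-1}\Omega_{2u/B}+B^{d-1}(u^{-d}\rho+G)+\mathbf 1_{\{d\text{ odd}\}}\,G\log(1/u). \tag{8}$$

**Step 3: One interval.** Let $\tilde g_i$ be the part of $g_i$ with frequencies $|j|\le1/u$. Fix $J=[x,x+u]$, and let $P_i$ be the Taylor polynomial of $\tilde g_i$ at $x$ of degree $p-1$. Taylor's formula gives
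$$\frac1u\int_0^1\|g_i-P_i\|_{L^2(J)}^2dx\lesssim\|g_i-\tilde g_i\|_2^2+u^{2p}\|\tilde g_i^{(p)}\|_2^2\lesssim u^dG .$$
Cut $J$ into intervals $I_1,\dots,I_B$ of length $h=u/B$. For $a<B$, put
$$J_a=I_a\cup I_{a+1},\qquad \varepsilon_a=\operatorname{osc}(J_a)+\int_{J_a}\min_i(e-P_i)^2,\qquad \varepsilon=\sum_a\varepsilon_a .$$
Then
$$u^{-d-1}\int_0^1\varepsilon\,dx\lesssim B^{-d}\Omega_{2u/B}+u^{-d}\rho+G. \tag{9}$$

In each $I_a$, some index $i_a$ attains the minimum on a set of measure at least $h/K$. By Remez's inequality, the $L^2$ norm of a polynomial of degree less than $p$ on an interval is at most a constant times its $L^2$ norm on any subset of relative measure $1/(2K)$. Apply this to the difference between $P_{i_b}$ and the best approximation of $e$ on $J_a$. We get
$$\|e-P_{i_b}\|^2_{L^2(J_a)}\lesssim\varepsilon_a\qquad\text{for }b=a,a+1 .$$
Hence $\varphi_a=P_{i_a}-P_{i_{a+1}}$ satisfies $\|\varphi_a\|^2_{L^2(I_a)}\lesssim\varepsilon$.

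The sequence $i_1,\dots,i_B$ is a walk on at most $K$ vertices. After erasing loops, each $P_{i_a}-P_{i_1}$ is a signed sum of fewer than $K$ of the $\varphi$'s. Therefore
$$\operatorname{osc}(J)\le\|e-P_{i_1}\|_{L^2(J)}^2\lesssim\varepsilon+\max_a\|\varphi_a\|^2_{L^2(J)} .$$
Expand $\varphi_a(t)=\sum_{j<p}c_j(t-x_a)^j$ about the left endpoint $x_a$ of $I_a$. Equivalence of norms on polynomials gives
$$c_j^2h^{2j+1}\lesssim\varepsilon,\qquad \|\varphi_a\|^2_{L^2(J)}\lesssim\sum_{j<p}c_j^2u^{2j+1}.$$
Every term with $2j+1\le d-1$ is $O(B^{d-1}\varepsilon)$. For even $d$ this covers all terms, and (8) follows from (9).

**Step 4: The top coefficient for odd $d$.** Now $p\ge2$, and the term $c_{p-1}^2u^d$ remains. If $(p-1)u|c_{p-1}|\le|c_{p-2}|$, it is bounded by the preceding term.

Otherwise the affine function $\varphi_a^{(p-2)}$ vanishes within distance $2u$ of $x$. This affine function is the tangent line at $x$ to $\psi=(\tilde g_i-\tilde g_{i'})^{(p-2)}$, for some pair $i,i'$. So $|c_{p-1}|\le|\psi'(x)|$, and $x$ lies in
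$$E=\{t:|\psi(t)|\le2u|\psi'(t)|\}.$$
To finish the proof of (8), it suffices to show for each pair that
$$\frac1u\int_E\psi'^2\lesssim G\log(1/u). \tag{10}$$

Let $t_1,t_2,\dots$ be the points of $E$ on a translate of the grid $8u\mathbb Z$, in cyclic order. If there is only one, the next point is its translate by 1. The mean value theorem gives $t_b^*\in[t_b,t_{b+1}]$ with
$$|\psi'(t_b^*)|\le\tfrac14\big(|\psi'(t_b)|+|\psi'(t_{b+1})|\big).$$
By the triangle inequality in $\ell^2$,
$$\sum_b\psi'(t_b)^2\le4\sum_b\big(\psi'(t_b)-\psi'(t_b^*)\big)^2 .$$
For real numbers, $(a-a')^2\le2\big|a|a|-a'|a'|\big|$. So every real smooth periodic function $v$ satisfies
$$\sum_b(v(t_b)-v(t_b^*))^2\le4\int_0^1|vv'|\le4\|v\|_2\|v'\|_2 .$$
Apply this to each of the $O(\log(1/u))$ dyadic frequency blocks $v_l$ of $\psi'$. The triangle and Cauchy–Schwarz inequalities give
$$\sum_b\psi'(t_b)^2\lesssim\log(1/u)\sum_l2^l\|v_l\|_2^2\lesssim G\log(1/u),$$
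because $2(p-1)+1=d$. Averaging over translates of the grid proves (10).

**Step 5: Summing over scales.** Let $u_0$ be the largest dyadic number not exceeding $S^{-1/d}/8$. Note that $|\hat e(0)|^2\le\|e\|_2^2\le2\rho+2G$.

For even $d$, (7) gives $Q_S(e)\asymp|\hat e(0)|^2+\Omega_{u_0}$ and $\Omega_{2u_0/B}\lesssim Q_{B^dS}(e)$. Apply (8) at $u=u_0$.

For odd $d$, (7) gives
$$Q_S(e)\asymp|\hat e(0)|^2+\sum_u\Omega_u,\qquad \sum_u\Omega_{2u/B}\lesssim Q_{B^dS}(e),$$
where the sums run over dyadic $u\in[u_0,1/8]$. Sum (8) over these $O(\log 2S)$ scales. ∎

### A.2 Proof of Theorem 1

Constants may now depend on $d,K,L,\alpha$.

**Step 1: The mean iterates.** Let $\Sigma_i=\mathbb E_{\mu_i}k_x\otimes k_x$. Then $0\preceq\Sigma_i\preceq I$ and $\langle h,\Sigma_ih\rangle=\|h\|^2_{\mu_i}$. In a round with step size $\eta\le1$, the mean error $e=\mathbb Ef-f^*$ is multiplied by $I-M$, where
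$$M=\operatorname{avg}_iM_i,\qquad M_i=I-(I-\eta\Sigma_i)^\tau .$$
With $s=\eta\tau$, the spectral theorem gives
$$0\preceq M_i\preceq I,\qquad s\Sigma_i(I-M_i)^2\preceq M_i\preceq s\Sigma_i. \tag{11}$$
Define
$$N_S(e)=\min_{g\in\mathcal H}\big\{\|g\|^2+S\|e-g\|_\mu^2\big\}.$$
By Assumption 1 and Lemma 1(i), $N_S\asymp Q_S$ uniformly in $S$.

**Step 2: One stage.** Run $r$ rounds with the same step size. Put $S=rs$ and $e'=(I-M)^re$. Write $e=g+h$ with $\|g\|^2+S\|h\|_\mu^2=N:=N_S(e)$.

The operators $(I-(I-M)^r)^2$ and $rM(I-M)^{2r}$ are each bounded both by $I$ and by $rM$. Moreover, $r\langle h,Mh\rangle\le S\|h\|_\mu^2$. Using the first bound on $g$ and the second on $h$ yields
$$\|e'-e\|^2\le2N,\qquad r\langle e',Me'\rangle\le2N .$$
The first inequality implies $N_S(e')\le6N$.

Take $g_i=M_ie'$, the move that client $i$ would make from $e'$. By (11),
$$\operatorname{avg}_i\|g_i\|^2\le\frac{2N}r,\qquad S\int\min_i(e'-g_i)^2d\mu\le S\operatorname{avg}_i\|e'-g_i\|^2_{\mu_i}\le2N .$$
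If $S\ge2B^d$ and $r\ge B^d\Lambda_S$, Lemma 3 therefore gives
$$N_{S/B^d}(e')\le\frac{C_1}{B}N_S(e), \tag{12}$$
where $C_1$ does not depend on $B$.

**Step 3: The schedule.** Fix a power of two $B\ge2$ with $C_1/B\le B^{-d/(d+1)}$. Put $\epsilon'=\epsilon/4$, and let $J$ be the least integer with $B^{-dJ/(d+1)}\le\epsilon'$. Set
$$S_j=2B^{d(J-j)},\qquad r=\lceil B^d\Lambda_{S_0}\rceil,\qquad \tau=\lceil10S_0/\epsilon'\rceil .$$
Stage $j=0,\dots,J-1$ consists of $r$ rounds with step size $S_j/(r\tau)$.

We have $S_0\lesssim\epsilon^{-(d+1)}$, so $\tau$ and $R=Jr$ obey the stated bounds. Initially $N_{S_0}\le\|f^*\|^2\le1$. Iterating (12), the final mean error $e$ satisfies
$$\tfrac12\|e\|_\mu^2\le N_2(e)\le\epsilon'.$$

**Step 4: The variance.** All step sizes are at most $\epsilon'/10$. We claim that every iterate $f$ has covariance operator at most $\epsilon'I$.

The mean errors have norm at most 1, so $|\mathbb Ef(x)-y|\le3$. If the claim holds for $f$, then $\mathbb E(f(x)-y)^2\le10$ for each fixed $(x,y)$. The covariance after one step is therefore at most
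$$\epsilon'(I-\eta\Sigma_i)^2+10\eta^2\Sigma_i\preceq\epsilon'I .$$
Averaging also preserves the claim, by convexity. Hence $\operatorname{Var}f_R(x)\le\epsilon'$ for every $x$, and $\mathbb E\mathcal E(f_R)\le3\epsilon'/2$. Apply (5) with $\xi=\epsilon'$. ∎

**Proof of Corollary 1.** Let $W$ be the 1-Wasserstein distance between $\mu$ and the empirical measure. Partitioning $\mathbb S$ into cells of diameter $n^{-1/(d+1)}$ shows that $\mathbb EW\lesssim n^{-1/(d+1)}$.

Transport each client's points along an optimal coupling. This produces distributions $\mu_i$ with average $\mu$. By Lemma 1(iii), their operators $\Sigma_i$ are within $O(\sqrt W)$ of the empirical ones.

Condition on the data and the split. The mean iterates of the two runs evolve by contractions, so they differ by $O(T\sqrt W)$ in $\mathcal H$. Step 4 holds for any input distributions. Run the schedule for $\epsilon/4$ and take $n$ to be a large enough power of $1/\epsilon$. ∎

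## B Proof of Theorem 2

### B.1 Proof of Technical Lemma

The following inequality retains the disagreement among the local models as a gain.

**Lemma 4 (One round).** *Consider a round that starts at $f$ and ends at $f^+$, with step size $\eta\le1/2$ and $\nu\eta\le1/2$. Put $s=\eta\tau$. There are possibly random $z_1,\dots,z_K\in\mathcal H$ such that, with*
$$\Delta=\operatorname{avg}_i\|z_i-f^+\|^2,\qquad \bar{\mathcal E}=\operatorname{avg}_i\mathcal E_i(z_i),$$
*every $u\in\mathcal H$ satisfies*
$$\mathbb E\big[\|f^+-u\|^2+\Delta+2s(1-\nu\eta)\bar{\mathcal E}\big]\le\|f-u\|^2+2s\mathcal E(u)+2s\nu\eta\mathcal L^* .$$

*Proof.* It is equivalent to prove the inequality with risks in place of excess risks and without the last term. Fix a client $i$, with iterates $g_0=f,\dots,g_\tau$, and put $l_t=\mathbb E\mathcal L_i(g_t)$. Convexity and $\ell'^2\le2\ell$ give
$$\mathbb E\|g_\tau-u\|^2+2\eta(1-\eta)\sum_{t<\tau}l_t\le\|f-u\|^2+2s\mathcal L_i(u). \tag{13}$$

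*General loss.* Take $z_i=g_\tau$. Start the same calculation at time $j$, with comparator $g_j$ and one extra virtual step. It gives
$$(1-\eta)\sum_{t=j}^\tau l_t\le(\tau-j+1)l_j .$$
If $A_n$ is the mean of the last $n$ terms of $l_0,\dots,l_\tau$, this says that $A_n\le(1+\eta/n)A_{n+1}$. Hence $A_{\tau+1}\ge(1-\eta\log(e\tau))l_\tau$, and
$$\sum_{t<\tau}l_t=(\tau+1)A_{\tau+1}-l_\tau\ge\tau\big(1-2\eta\log(e\tau)\big)l_\tau .$$
Insert this in (13), average over $i$, and use $\operatorname{avg}_i\|z_i-u\|^2=\|f^+-u\|^2+\Delta$.

*Squared loss.* Take $z_i=\mathbb Eg_\tau$, which is the result of $\tau$ exact gradient steps. The standard inequality for gradient descent on a 1-smooth convex function gives
$$P_i:=\|f-u\|^2+2s\mathcal L_i(u)-\|z_i-u\|^2\ge2s\mathcal L_i(z_i).$$
The noise increments are orthogonal, and $I-\eta\Sigma_i$ is a contraction. By (13) and Jensen's inequality,
$$v_i:=\mathbb E\|g_\tau-z_i\|^2\le2\eta^2\sum_{t<\tau}l_t\le2\eta P_i .$$
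The clients are independent, so
$$\mathbb E\big[\|f^+-u\|^2+\Delta\big]=\operatorname{avg}_i\|z_i-u\|^2+\tfrac2K\operatorname{avg}_iv_i\le\|f-u\|^2+2s\mathcal L(u)-\big(1-\tfrac{4\eta}K\big)\operatorname{avg}_iP_i .$$
The lower bound on $P_i$ finishes the proof. ∎

### B.2 Proof of Theorem 2

Put
$$\beta=\frac{\log T}R,\qquad s_r=\eta_r\tau,\qquad b_r=2\eta_r(\nu+\delta\tau),\qquad S_r=\frac{2s_r}{\beta(1+b_r)} .$$
Then $b_r\le1$, $S_{r+1}\ge(1-\beta)S_r$ and $\beta(1+2A_L\Gamma)\le1$. We track the potential
$$V_r=\min_{u\in\mathcal H}\big\{\mathcal E(u)+\|f_r-u\|^2/S_r\big\}.$$

**Step 1: Gluing the local models.** Apply Lemma 4 to round $r$, and define
$$\tilde z=\operatorname{avg}_iw_iz_i,\qquad \hat z=f_{r+1}+\operatorname{avg}_i\chi_i\cdot(z_i-f_{r+1}).$$
The clients share the conditional law of the label. Jensen's inequality at each $x$ therefore gives $\mathcal E(\tilde z)\le\bar{\mathcal E}$.

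The Gram matrix of the $\chi_i$ has norm at most $K\Gamma$. By Lemma 1(ii),
$$\|\hat z-f_{r+1}\|^2\le A_L\Gamma\Delta .$$
Since $\operatorname{avg}_iw_i=1$, we have $\hat z-\tilde z=\operatorname{avg}_i(\chi_i-w_i)(z_i-f_{r+1})$. Pointwise Cauchy–Schwarz gives $\|\hat z-\tilde z\|_\mu^2\le\delta\Delta$. By (4) and Cauchy–Schwarz again,
$$\beta S_r\,\mathcal E(\hat z)=\frac{2s_r\mathcal E(\hat z)}{1+b_r}\le2s_r(1-\nu\eta_r)\bar{\mathcal E}+\frac\Delta2. \tag{14}$$

**Step 2: Moving the comparator.** Let $u$ attain $V_r$, and put $u^+=(1-\beta)u+\beta\hat z$. Then
$$\|f_{r+1}-u^+\|^2\le\big((1-\beta)^2+2A_L\Gamma\beta^2\big)\Big(\|f_{r+1}-u\|^2+\frac\Delta2\Big).$$
The first factor is at most $1-\beta$. Use $u^+$ as a candidate for $V_{r+1}$. Convexity of $\mathcal E$ and (14) give
$$V_{r+1}\le(1-\beta)\mathcal E(u)+\frac{\|f_{r+1}-u\|^2+\Delta+2s_r(1-\nu\eta_r)\bar{\mathcal E}}{S_r}.$$
By Lemma 4,
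$$\mathbb E[V_{r+1}\mid f_r]\le(1+\beta b_r)V_r+2\beta\nu\eta_r\mathcal L^* .$$

**Step 3: Unrolling.** We have $\sum_r\beta b_r\le1$ and $\sum_r\beta\eta_r\le\eta$. So for every $u\in\mathcal H$,
$$\mathbb EV_R\le3\big(V_0+2\nu\eta\mathcal L^*\big)\le3\Big(\mathcal E(u)+\frac{\|u\|^2\log T}{\eta T}+2\nu\eta\mathcal L^*\Big).$$
Finally, $S_R\le(\tau/\beta)\exp(-\beta R)=1/\log T\le2$. Thus (4) gives $\mathcal E(f_R)\le2V_R$. Apply (5). ∎

## C Proof of Theorem 3

By Jensen's inequality, it suffices to study the mean iterate $\bar f_R=\mathbb Ef_R$, which is linear in the target.

**(a)** By Lemma 1(i), $\operatorname{avg}_i\Sigma_i$ has an eigenvalue $\lambda$ with $c/R\le\lambda\le1/(2R)$. Let $f^*$ be a corresponding eigenfunction of unit norm. Then $f^*-\bar f_R=\prod_r(1-\eta_r\lambda)f^*$, and the product is at least $1/2$. So $\mathcal E(\bar f_R)\ge\lambda/8$.

For the other two parts we bound the growth of the norm. Suppose the labels on client $i$ are given by $h_i\in\mathcal H$. Its mean local update maps $f$ to $(I-M_i)f+M_ih_i$. Since $0\preceq M_i\preceq I$,
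$$\|(I-M_i)f+M_ih_i\|^2\le\langle f,(I-M_i)f\rangle+\langle h_i,M_ih_i\rangle .$$
Writing $M_{i,r}$ for the operator of round $r$, we obtain
$$\|\bar f_R\|^2\le\sum_{r<R}\operatorname{avg}_i\langle h_i,M_{i,r}h_i\rangle. \tag{15}$$

**(b)** Let $d=2p$, and split the sphere by the sign of $x_1$. Fix a smooth function $\varsigma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a small constant $c_0$, put
$$\psi=x_1^{p-1}\mathbf 1\{x_1>0\},\qquad \psi_a=x_1^{p-1}\varsigma(x_1/a),\qquad a=c_0\tau^{-1/(d-1)}R^{-1}.$$
The derivatives of $\psi_a$ of order at most $p$ are $O(1/a)$ on a strip of measure $O(a)$, and $O(1)$ elsewhere. Hence $\|\psi_a\|^2\le C/a$. Also $\|\psi_a-\psi\|_\mu^2\lesssim a^{d-1}$.

On each hemisphere, $\psi$ equals a fixed polynomial. By (11),
$$\langle\psi_a,M_{i,r}\psi_a\rangle\lesssim1+\tau a^{d-1}\lesssim1 .$$
By (15), the mean output $g$ for the target $\psi_a$ satisfies $\|g\|^2\lesssim R$.

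On a great circle, $\psi$ is a multiple of a translate of $\cos^{p-1}(2\pi t)\mathbf 1\{\cos2\pi t>0\}$. The derivative of order $p-1$ of this function has two antipodal jumps of equal size. Its Fourier coefficients are therefore of order $|j|^{-p}$ for large $j$ of one parity. By (6),
$$S^{1/d}\lesssim Q_S(\psi)\lesssim\|g\|^2+S\|\psi-g\|_\mu^2 .$$
Taking $S=(C'R)^d$ with $C'$ large gives $\|\psi-g\|_\mu^2\gtrsim R^{1-d}$. For small $c_0$, the same bound holds for $\|\psi_a-g\|_\mu^2$. The target $f^*=\sqrt{a/C}\,\psi_a$ has norm at most 1, and its excess risk is at least a constant times $aR^{1-d}$.

**(c)** Here $w_i=K\mathbf 1_{X_i}$. Let $\chi_i$ be $K$ times the mean output for the target $\mathbf 1_{X_i}$. Then $\|\chi_i-w_i\|_\mu^2\le2K^2\epsilon$.

By linearity, $\operatorname{avg}_ic_i\chi_i$ is the mean output when client $i$ has the constant label $c_i$. By (15) and Lemma 1(iii),
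$$\|\operatorname{avg}_ic_i\chi_i\|^2\le R\,\|1\|^2\operatorname{avg}_ic_i^2\le2\pi LR\operatorname{avg}_ic_i^2 .$$
So the $\chi_i$ form the required gate. ∎
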